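# RISK-AVERSE MARKOV DECISION PROCESSES WITH ONE BIT OF MEMORY

Claude

*Autonomous unpublished manuscript*

**Abstract.** Risk-averse Markov Decision Processes (MDPs) are usually solved by adding the accumulated cost to the state. We ask how much of this information is needed when a constant factor may be lost. For finite absorbing MDPs with non-negative costs, we show that every policy can be replaced by a randomized policy with one bit of memory and the same occupation measure. In increasing convex order, the new total cost is at most the old one times an independent multiplier. The law of this multiplier does not depend on the model, and all its moments are finite. Thus a single one-bit policy bounds every $L^q$-norm of the cost, $1\le q<\infty$, by the original one times a factor which depends only on $q$. With time-dependent decision rules the same holds for discounted costs over a finite or infinite horizon. For stationary policies without the bit the result is false. We also determine how many memory states a time-homogeneous policy needs to be optimal up to a constant factor in the Orlicz norm of a convex disutility. The number is two for $t^q$ with $q>1$, infinite for $\exp((\log t)^\delta)$ with $\delta>1$, one for $\exp(t^\delta)$ with $0<\delta\le1$, and infinite again for $\exp(t^\delta)$ with $\delta>1$.

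**Key words:** Markov Decision Problem, Finite memory, Increasing convex order, Average-Value-at-Risk, Time-consistency.

**AMS subject classifications:** 90C40, 60E15, 91B06.

## 1. Introduction

A risk neutral decision maker does not have to remember the past. Derman & Strauch (1966) showed that a Markov policy can reproduce the state-action distributions of any policy. In absorbing models a stationary policy reproduces the occupation measure, see Altman (1999). These results preserve the expected total cost, but they give no useful control of its tail.

For a risk-averse decision maker the past matters. Bäuerle & Ott (2011) minimize the Average-Value-at-Risk ($AVaR_\tau$) of the discounted cost by extending the state with a real variable which records the cost incurred so far. The same idea solves problems with general utilities (Bäuerle & Rieder (2014)) and with spectral risk measures (Bäuerle & Glauner (2021)); a survey is given in Bäuerle & Jaśkiewicz (2024). Mannor & Tsitsiklis (2011) show that the history is also useful under mean-variance criteria. The main exception is the exponential utility of Howard & Matheson (1972), see also Marthe et al. (2023) and Su et al. (2024).

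Several ways around the extended state have been examined. Iancu et al. (2015) compare static risk measures with nested, time-consistent ones on a given scenario tree. Hau et al. (2023) show that a popular recursion in the risk level does not solve the $AVaR_\tau$ problem. For certain variance and $AVaR_\tau$ criteria applied to the long-run average, two memory states are known to suffice, see Brázdil et al. (2013) and Křetínský & Meggendorfer (2018). There, however, the cost of any finite initial period is irrelevant. One bit together with a clock also suffices for near-optimality under Büchi objectives (Kiefer et al. (2019)).

We show that for total costs the real variable of Bäuerle & Ott (2011) can be replaced by one bit, for all convex criteria at once, with a loss that does not depend on the model. Write $C^\pi$ for the total cost under a policy $\pi$. Fix $\gamma>1$, and let $Z$ be the $\gamma$-th power of a standard exponential random variable which is independent of $C^\pi$. Our main result, Theorem 3.5, concerns finite absorbing MDPs with non-negative costs. For every policy $\pi$ it provides a randomized one-bit policy $\sigma$ with the same occupation measure and

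$$C^\sigma\ \le_{icx}\ K_\gamma\,Z\,C^\pi. \tag{1.1}$$

The constant $K_\gamma$ depends on $\gamma$ only. Consequently, the same $\sigma$ loses at most a model-independent factor for every $L^q$-norm with $q<\infty$, every mean-semideviation of finite order and every proportional hazard risk measure.

The result is close to the best possible. For stationary policies, (1.1) fails with every multiplier which has a finite moment of some order $q>1$. For $\gamma<1$ the theorem fails with every finite amount of memory. The case $\gamma=1$ remains open.

Our second result, Theorem 5.2, says for which convex disutilities a finite memory gives a constant factor. In each of its four growth classes, a time-homogeneous policy needs at most two memory states, or else no finite number suffices. The required memory is not monotone in the growth of the disutility.

The construction uses nested certainty equivalents as in Kreps & Porteus (1978), and an equilibrium between the successive selves of the decision maker as in Björk & Murgoci (2014). The new ingredient is a pair of selves whose penalty functions are $f$ and $2f$, where $f'$ takes only powers of two as values. Between them, their two decisions are optimal for a whole family of penalties. This family is rich enough for a comparison with an arbitrary history-dependent policy.

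The paper is organized as follows. Section 2 introduces the model and the policies. In Section 3 we construct the one-bit policy and prove (1.1). Section 4 treats discounted costs and risk measures. Section 5 contains the classification of disutilities and the counterexamples.

## 2. A Markov Decision Process with Finite Memory Policies

The state process $(X_n)$ moves in a finite set $E$ until it reaches a cost-free absorbing state $\partial\notin E$. In state $x\in E$ an action $A_n$ is chosen from a finite non-empty set $D(x)$, and we put $D:=\{(x,a):x\in E,\ a\in D(x)\}$. The pair $(X_{n+1},C_n)$ of next state and cost is drawn from a distribution $\mathbb Q(\cdot\,|x,a)$ with finite support in $(E\cup\{\partial\})\times\mathbb R_+$. The initial state $x_0$ is fixed. We denote by $\Pi$ the set of all randomized history-dependent policies, and by $T$ the time at which $\partial$ is reached.

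**Definition 2.1.**

a) The model is *absorbing* if $\sup_{\pi,x}\mathbb P^\pi_x(T>n)<1$ for some $n$.

b) An *$m$-state policy* carries a memory $M_n\in\{1,\dots,m\}$ with $M_0=1$. It draws $A_n$ from a distribution which depends only on $(X_n,M_n)$. It then draws $M_{n+1}$ from a distribution which depends only on $(X_n,M_n,A_n,X_{n+1},C_n)$. For $m=1$ the policy is *stationary*, and for $m=2$ it is a *one-bit policy*.

Note that an $m$-state policy has no access to the time $n$. Unless stated otherwise, all models are absorbing. The tail of $T$ then decays geometrically, uniformly in $\pi$. We consider the total cost and the occupation measure

$$C:=\sum_{n<T}C_n,\qquad \mu^\pi(x,a):=\mathbb E^\pi\sum_{n<T}1_{\{X_n=x,\,A_n=a\}}.$$

By $C^\pi$ we denote a random variable with the law of $C$ under $\pi$. For $y:D\to\mathbb R$ we write $\langle y,\mu^\pi\rangle:=\sum_{(x,a)\in D} y(x,a)\mu^\pi(x,a)$.

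**Definition 2.2.** Let $X$ and $Y$ be non-negative integrable random variables.

a) We write $X\le_{icx}Y$ if $\mathbb E(X-s)^+\le\mathbb E(Y-s)^+$ for all $s>0$.

b) For $\tau\in[0,1)$ we put $AVaR_\tau(X):=\min_{s\ge0}\{s+\frac1{1-\tau}\mathbb E(X-s)^+\}$.

Part b) is the representation of Rockafellar & Uryasev (2002). If $X\le_{icx}Y$, then $AVaR_\tau(X)\le AVaR_\tau(Y)$ for all $\tau$. Moreover $\mathbb EU(X)\le\mathbb EU(Y)$ for all increasing convex $U$, see Müller & Stoyan (2002), Chapter 1.

## 3. Construction of the One-Bit Policy

Fix $\gamma>1$ and put $\eta:=1/\gamma$ and $\theta:=1-2^{\eta-1}\in(0,1)$. For $s,t>0$ let

$$p_s(t):=\exp\Big(-\theta\Big(\frac{s}{2t}\Big)^\eta\Big),\qquad p_s(0):=0 .$$

The construction depends on a number $\varepsilon\in(0,1)$, a finite set $S\subset(0,\infty)$, a probability vector $(w_s)_{s\in S}$ and an auxiliary running cost $y:D\to\mathbb R$ of arbitrary sign. These will be chosen in the proof of Theorem 3.5. Define

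$$p(t):=\varepsilon+\sum_{s\in S}w_sp_s(t),\qquad h(u):=\inf_{t>0}\Big\{\frac ut+\sqrt{p(t)}\Big\},\quad u\ge0. \tag{3.1}$$

The function $h$ is continuous, concave and non-decreasing, with $h(0)=\sqrt\varepsilon$ and $\sup h=\sqrt{1+\varepsilon}<2$. The supremum is not attained, because $1-p_s(t)$ decays like $t^{-\eta}$ and hence more slowly than $1/t$. By concavity, $h$ is therefore strictly increasing.

Let $\Psi_c(u)$ be the solution at time $c$ of $\dot z=h(z)$, $z(0)=u$, and put

$$\kappa(c,u):=\int_0^ch(\Psi_t(u))^2\,dt=\int_u^{\Psi_c(u)}h(z)\,dz .$$

We think of $u$ as the size of the future cost. Placing a cost $c$ in front of this future raises its size to $\Psi_c(u)$, and we charge $\kappa(c,u)$ for it.

Next we round $h$ up to powers of two. Let

$$f(u):=\int_0^u2^{\lceil\log_2h(z)\rceil}dz,\qquad B:=\{0\}\cup\{b>0:\log_2h(b)\in\mathbb Z\}.$$

The set $B$ is finite. For $b\in B$ we define

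$$f_b(u):=\begin{cases}2f(u)-f(b),&u\le b,\\ f(u),&u\ge b.\end{cases}$$

The slope of $f$ doubles at every positive point of $B$, so $f_b$ is convex. The slope of $f_b$ is at most $4h$ almost everywhere. The next lemma is the reason why one bit is enough.

**Lemma 3.1.** *Let $G\subset\mathbb R\times\mathbb R_+$ be convex, and for $i=1,2$ let $(J_i,u_i)$ minimize $J+i\,f(u)$ over $G$. Then $u_2\le u_1$. For $b\in B$, the function $J+f_b(u)$ is minimized over $G$ by $(J_1,u_1)$ if $b<u_1$, and by $(J_2,u_2)$ if $b\ge u_1$.*

*Proof.* Adding the two optimality inequalities gives $f(u_2)\le f(u_1)$, hence $u_2\le u_1$.

If $b<u_1$, then $f_b=f$ near $u_1$. So $(J_1,u_1)$ is a local minimum point of the convex function $J+f_b(u)$, and therefore a global one.

Now let $b\ge u_1$ and $(J,u)\in G$. If $u\le b$, then

$$J+f_b(u)=J+2f(u)-f(b)\ge J_2+2f(u_2)-f(b)=J_2+f_b(u_2).$$

If $u>b$, then

$$J+f_b(u)\ge J_1+f(u_1)\ge J_1+2f(u_1)-f(b)\ge J_2+f_b(u_2).\qquad\square$$

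A *local decision* $d$ in state $x$ is a joint law of $(a,x',c,j)$, where $a\in D(x)$, $j\in\{1,2\}$, and the conditional law of $(x',c)$ given $a$ is $\mathbb Q(\cdot\,|x,a)$. Here $j$ is the next memory state. The local decisions form a compact polytope $\mathcal D(x)$, and we write $\mathbb E_d$ for the expectation under $d$. A one-bit policy is a family $\sigma=(d_{x,i})$ with $d_{x,i}\in\mathcal D(x)$.

Given such a policy and a function $u:E\times\{1,2\}\to\mathbb R_+$, we put $u(\partial,\cdot):=J(\partial,\cdot):=0$ and

$$J(x,i):=\mathbb E^\sigma_{x,i}\sum_{n<T}\Big[y(X_n,A_n)+\kappa\big(C_n,u(X_{n+1},M_{n+1})\big)\Big].$$

On $\mathcal D(x)$ we consider the affine functions

$$\hat u(d):=\mathbb E_d\,\Psi_c\big(u(x',j)\big),\qquad \hat J(d):=\mathbb E_d\Big[y(x,a)+\kappa\big(c,u(x',j)\big)+J(x',j)\Big].$$

Note that $J(x,i)=\hat J(d_{x,i})$.

**Definition 3.2.** The pair $(\sigma,u)$ is an *equilibrium* if for all $x\in E$ and $i=1,2$:

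(i) $u(x,i)=\hat u(d_{x,i})$,

(ii) $d_{x,i}$ minimizes $\hat J(d)+i\,f(\hat u(d))$ over $\mathcal D(x)$.

We first compare an equilibrium with an arbitrary policy.

**Lemma 3.3.** *For every equilibrium and every $\pi\in\Pi$ it holds that*

$$J(x_0,1)\le\langle y,\mu^\pi\rangle+200\,\mathbb E^\pi\big[C\,p(640\,C)\big].$$

*Proof.* For $b\in B$ and $x\in E\cup\{\partial\}$ put

$$\Phi_b(x):=\min_{i=1,2}\big\{J(x,i)+f_b(u(x,i))\big\}.$$

Then $\Phi_b(\partial)=-f(b)$. Since $f_0=f$, condition (ii) gives $\Phi_0(x_0)=J(x_0,1)+f(u(x_0,1))\ge J(x_0,1)$. Lemma 3.1, applied to the image of $\mathcal D(x)$ under $(\hat J,\hat u)$, shows that

$$\Phi_b(x)=\min_{d\in\mathcal D(x)}\big\{\hat J(d)+f_b(\hat u(d))\big\},\qquad x\in E. \tag{3.2}$$

Let $b(x)$ be the largest element of $B$ which is strictly smaller than $u(x,1)$, and let $b(x):=0$ if $u(x,1)=0$. By the definition of $B$ we have $h(u(x,1))\le2h(b(x))$.

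Now fix $x\in E$, $a\in D(x)$ and $b\in B$. Consider the local decision which plays $a$ and then selects a memory state $j$ attaining the minimum in $\Phi_b(x')$. Write $u':=u(x',j)$ and $b':=\max\{b,b(x')\}$. Lemma 3.1 yields

$$h(u')\le2h(b'),\qquad \Phi_b(x')=\Phi_{b'}(x'). \tag{3.3}$$

The first relation follows from $u'\le u(x',1)$. For the second, note that $b'\ne b$ implies $b<b'<u(x',1)$, and then both sides equal $J(x',1)+f(u(x',1))$.

We insert this local decision in (3.2). By Jensen's inequality for $f_b$ and the bound $f_b(\Psi_c(u'))-f_b(u')\le4\kappa(c,u')$, we obtain

$$\Phi_b(x)\le y(x,a)+\int\big[5\kappa(c,u')+\Phi_{b'}(x')\big]\,\mathbb Q(dx'\times dc\,|x,a). \tag{3.4}$$

To estimate $\kappa$, let $c>0$ and $\zeta:=h(\Psi_c(u'))$. Then $\kappa(c,u')\le c\zeta^2$ and $\Psi_c(u')\le u'+c\zeta$. The function $h$ is subadditive. Taking $t=2c$ in (3.1) we therefore get

$$\zeta\le h(u')+h(c\zeta)\le h(u')+\tfrac12\zeta+\sqrt{p(2c)}.$$

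With (3.3) this gives $\zeta\le4h(b')+2\sqrt{p(2c)}$, and so

$$5\kappa(c,u')\le c\,\big(160\,h(b')^2+40\,p(2c)\big).$$

Along the process controlled by $\pi$, put $b_0:=0$ and $b_{n+1}:=\max\{b_n,b(X_{n+1})\}$. We sum (3.4) up to time $T$. This is allowed because all terms are bounded and $T$ is integrable. Since $(b_n)$ is non-decreasing, we find

$$J(x_0,1)\le\langle y,\mu^\pi\rangle+\mathbb E^\pi\big[160\,C\,h(b_T)^2+40\,C\,p(2C)-f(b_T)\big]. \tag{3.5}$$

Finally, concavity of $h$ gives $f(b)\ge\int_0^bh\ge\frac12b\,h(b)$. By (3.1) we have $b\ge t\big(h(b)-\sqrt{p(t)}\big)$ for all $t\ge0$. Hence

$$f(b)\ge\tfrac t2\,h(b)\big(h(b)-\sqrt{p(t)}\big)\ge\tfrac t4\big(h(b)^2-p(t)\big).$$

Using this in (3.5) with $b=b_T$ and $t=640\,C$ proves the statement. □

Next we show that $J$ controls the tail of the true cost under $\sigma$. The exponential estimate in the proof is in the spirit of Khas'minskii (1959).

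**Lemma 3.4.** *If $(\sigma,u)$ satisfies condition (i) of Definition 3.2, then*

$$\frac1{2e}\sum_{s\in S}w_s\,\mathbb E^\sigma(C-s)^++\langle y,\mu^\sigma\rangle\le J(x_0,1).$$

*Proof.* Let $Y_n:=C_0+\dots+C_{n-1}$, $u_n:=u(X_n,M_n)$ and $\xi_n:=\Psi_{C_n}(u_{n+1})$. Let $\mathcal F_n$ be generated by the history up to and including $(C_n,X_{n+1},M_{n+1})$. Condition (i) says that $\mathbb E^\sigma[\xi_{n+1}|\mathcal F_n]=u_{n+1}$.

We use the accumulated cost as a clock and define

$$\xi(r):=\Psi_{Y_{n+1}-r}(u_{n+1})>0,\qquad Y_n\le r<Y_{n+1}.$$

On each of these intervals $\xi'=-h(\xi)$, and

$$J(x_0,1)-\langle y,\mu^\sigma\rangle=\mathbb E^\sigma\int_0^Ch(\xi(r))^2dr. \tag{3.6}$$

The function $z\mapsto z/h(z)$ increases strictly from $0$ to $\infty$. For $k\in\mathbb Z$, define $z_k$ by $z_k=2^kh(z_k)$ and put $I_k:=(z_{k-1},z_k]$. In the infimum defining $h(z_k)$, every $t\le2^k$ gives a value of at least $h(z_k)+\sqrt\varepsilon$. Only $t>2^k$ can therefore matter, and so

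$$h(z_k)^2\ge p(2^k). \tag{3.7}$$

Fix $k$. Let $\ell(r):=\int_0^r1_{I_k}(\xi(r'))\,dr'$ and $L_k:=\ell(C)$. On $I_k$ we have $h(z)\ge2^{-k}z$. Hence $\xi(r)\exp(2^{-k}\ell(r))$ is non-increasing on each interval $[Y_n,Y_{n+1})$.

It follows that, on the event $\{Y_n\le r<Y_{n+1}\}\in\mathcal F_n$, the sequence

$$\xi(r)e^{2^{-k}\ell(r)},\quad \xi_{n+1}e^{2^{-k}\ell(Y_{n+1})},\quad \xi_{n+2}e^{2^{-k}\ell(Y_{n+2})},\ \dots$$

is a non-negative supermartingale for $\mathcal F_n,\mathcal F_{n+1},\dots$ Let $l\ge0$. If $L_k-\ell(r)>l$, there is an $r'\ge r$ with $\xi(r')\in I_k$ and $\ell(r')\ge\ell(r)+l$. Some term of the sequence is then at least $z_{k-1}\exp(2^{-k}(\ell(r)+l))$. The maximal inequality gives

$$\mathbb P^\sigma\big(L_k-\ell(r)>l\,\big|\,\mathcal F_n\big)\le e^{-2^{-k}l}\,\frac{\xi(r)}{z_{k-1}} .$$

We have $(L_k-l)^+=\int_0^C1_{I_k}(\xi(r))\,1_{\{L_k-\ell(r)>l\}}\,dr$. Also $z/z_{k-1}\le2h(z)/h(z_{k-1})$ for $z\in I_k$. Therefore

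$$\mathbb E^\sigma(L_k-l)^+\le\frac{2e^{-2^{-k}l}}{h(z_{k-1})}\;\mathbb E^\sigma\int_0^C1_{I_k}(\xi(r))\,h(\xi(r))\,dr. \tag{3.8}$$

Now we distribute a threshold $s$ over the sets $I_k$. Put $l_k(s):=\theta\,2^{k(1-\eta)}s^\eta$ if $2^k\le s$, and $l_k(s):=0$ otherwise. By the choice of $\theta$ we have $\sum_kl_k(s)\le s$. Since $C=\sum_kL_k$, it follows that

$$(C-s)^+\le\sum_k\big(L_k-l_k(s)\big)^+ .$$

In both cases of the definition of $l_k(s)$ we have $\exp(-2^{-k}l_k(s))\le e\,p_s(2^{k-1})$. So (3.7) gives

$$\sum_sw_s\exp\big(-2^{-k}l_k(s)\big)\le e\,h(z_{k-1})^2 .$$

Together with (3.8), and with $h(z_{k-1})\le h$ on $I_k$, we arrive at

$$\sum_sw_s\,\mathbb E^\sigma(C-s)^+\le2e\;\mathbb E^\sigma\int_0^Ch(\xi(r))^2dr .$$

In view of (3.6) this is the statement. □

We can now prove the main result. From here on, $Z$ denotes a random variable with $\mathbb P(Z>z)=\exp(-z^{1/\gamma})$ for $z\ge0$, independent of everything else. We put

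$$K_\gamma:=3000\,\big(1-2^{1/\gamma-1}\big)^{-\gamma}.$$

No attempt has been made to optimize this constant.

**Theorem 3.5.** *Let $\gamma>1$, and consider a finite absorbing model with non-negative costs. For every $\pi\in\Pi$ there exists a one-bit policy $\sigma$ such that*

a) $\mu^\sigma=\mu^\pi$,

b) $C^\sigma\le_{icx}K_\gamma Z\,C^\pi$.

*Proof.* For a one-bit policy $\sigma$ and $s>0$ let

$$R_s(\sigma):=\frac1{2e}\mathbb E^\sigma(C-s)^+-200\,\mathbb E^\pi\big[C\,p_s(640\,C)\big].$$

Probabilities of finite histories are polynomials in $\sigma$, and the tail of $T$ is uniformly geometric. Hence $R_s(\sigma)$ and $\mu^\sigma$ are continuous in $\sigma$.

Fix $\varepsilon$ and $S$, and let $\bar v(x):=\sup_{\pi'}\mathbb E^{\pi'}_xC$. Consider the compact convex set of all $(\sigma,u,w,y)$ where $\sigma$ is a one-bit policy, $0\le u(x,i)\le2\bar v(x)$, $w$ is a probability vector on $S$, and $|y|\le1/\varepsilon$. To such a point we assign the set of all $(\sigma',u',w',y')$ with the following three properties:

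- $d'_{x,i}$ minimizes $\hat J(d)+i\,f(\hat u(d))$ over $\mathcal D(x)$;
- $u'(x,i)=\hat u(d_{x,i})$;
- $(w',y')$ maximizes $\sum_sw'_sR_s(\sigma)+\langle y',\mu^\sigma-\mu^\pi\rangle$ among probability vectors $w'$ and functions $y'$ with $|y'|\le1/\varepsilon$.

We have $\Psi_c(u)\le u+2c$, and $\bar v(x)\ge\int(c+\bar v(x'))\,\mathbb Q(dx'\times dc\,|x,a)$ for all $a$. Thus $u'\le2\bar v$. The assigned sets are non-empty and convex.

The functions $h$, $\Psi$ and $\kappa$ are jointly continuous in $w$ and their arguments. So is $f$, by dominated convergence, because for each $w$ the value $\log_2h(z)$ is an integer for only finitely many $z$. Moreover $J$ is continuous in $(\sigma,u,w,y)$. The correspondence therefore has a closed graph, and by the theorem of Kakutani (1941) it has a fixed point.

At a fixed point, $(\sigma,u)$ is an equilibrium. Lemmas 3.3 and 3.4 give

$$\sum_sw_sR_s(\sigma)+\langle y,\mu^\sigma-\mu^\pi\rangle\le200\,\varepsilon\,\mathbb E^\pi C .$$

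Since $(w,y)$ maximizes the left-hand side, this means

$$\max_{s\in S}R_s(\sigma)+\frac1\varepsilon\|\mu^\sigma-\mu^\pi\|_1\le200\,\varepsilon\,\mathbb E^\pi C .$$

Note also that $R_s(\sigma)\ge-200\,\mathbb E^\pi C$.

Now let $\varepsilon\to0$, let $S$ increase to a dense subset of $(0,\infty)$, and pass to a convergent subsequence of the policies. The limit $\sigma$ satisfies a). It also satisfies $R_s(\sigma)\le0$ on a dense set of $s$, and by continuity for all $s>0$. That is,

$$\mathbb E^\sigma(C-s)^+\le400\,e\;\mathbb E^\pi\big[C\,p_s(640\,C)\big].$$

Write $K=K_\gamma$. Then $K\ge400e^2$ and $K\ge1280\,\theta^{-\gamma}$. For every $c>0$ it follows that

$$\mathbb E(KZc-s)^+\ge Kc\;\mathbb P\Big(Z>1+\frac s{Kc}\Big)\ge\frac{Kc}{e}\exp\Big(-\Big(\frac s{Kc}\Big)^\eta\Big)\ge400\,e\,c\,p_s(640\,c).$$

Integrating with respect to the law of $C^\pi$ proves b). □

**Remark 3.6** (Time-consistency)**.** Condition (ii) of Definition 3.2 describes a subgame perfect equilibrium. In every state, self $i$ minimizes $J+i\,f(u)$, takes all later behaviour as given, and decides which of the two selves acts next.

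In a model without cycles, and for given $\varepsilon$, $w$ and $y$, an equilibrium is found by backward induction. This takes two convex piecewise linear programs per state. The resulting policy does not depend on $\pi$, and Lemmas 3.3 and 3.4 compare it with all policies at once. The fixed point theorem is needed only to allow cycles, to treat all thresholds simultaneously and to match the occupation measure.

## 4. Discounted Costs and Risk Measures

We first turn to the finite and infinite horizon problems of Bäuerle & Ott (2011), for finite state and action spaces.

**Theorem 4.1.** *Consider a model as in Section 2 which need not be absorbing. Let $C:=\sum_{n=0}^N\beta^nC_n$, where either $N<\infty$ and $\beta\in(0,1]$, or $N=\infty$ and $\beta\in(0,1)$. For every $\gamma>1$ and $\pi\in\Pi$ there is a one-bit policy $\sigma$ with time-dependent decision rules such that*

a) *$(X_n,A_n)$ has the same law under $\sigma$ and $\pi$ at every stage $n\le N$,*

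b) $C^\sigma\le_{icx}K_\gamma Z\,C^\pi$.

*Proof.* For $N<\infty$, apply Theorem 3.5 to the model with states $(n,x)$ and costs $\beta^nc$ which is absorbed after stage $N$.

For $N=\infty$, take the policies obtained for the horizons $1,2,\dots$ and extend them arbitrarily. Choose a subsequence along which the local decisions of every stage converge. The limit $\sigma$ satisfies a). Since costs are non-negative, it also satisfies

$$\mathbb E^\sigma\Big(\sum_{n\le k}\beta^nC_n-s\Big)^+\le\mathbb E(K_\gamma ZC^\pi-s)^+$$

for all $k$ and $s$. Letting $k\to\infty$ gives b). □

Following Kusuoka (2001), we consider law-invariant coherent risk measures of the form

$$\rho(X)=\sup_{\nu\in\mathcal N}\int AVaR_\tau(X)\,\nu(d\tau),$$

where $\mathcal N$ is a set of probability measures on $[0,1)$. Let $M,\delta>0$. We say that $\rho$ is of *type $(M,\delta)$* if $\rho(1_FX)\le M\,\mathbb P(F)^\delta\rho(X)$ for all $X\ge0$ and all events $F$ independent of $X$.

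For $0<\delta\le1$, the proportional hazard measure $\int_0^\infty\mathbb P(X>t)^\delta dt$ is of type $(1,\delta)$. The mean-semideviation $\mathbb EX+\|(X-\mathbb EX)^+\|_q$ lies between $\|X\|_q$ and $2\|X\|_q$, so it is of type $(2,1/q)$.

**Corollary 4.2.** *The policy $\sigma$ of Theorem 3.5 or Theorem 4.1 satisfies $\mathbb EC^\sigma=\mathbb EC^\pi$ and all of the following.*

a) *For every $1\le q<\infty$,*
$$\|C^\sigma\|_q\le K_\gamma\,\Gamma(1+\gamma q)^{1/q}\,\|C^\pi\|_q .$$

b) *For every $\rho$ of type $(M,\delta)$,*
$$\rho(C^\sigma)\le K_\gamma M\sum_{k\ge0}e^{-\delta k^{1/\gamma}}\;\rho(C^\pi).$$

c) *For every $\tau\in[0,1)$,*
$$AVaR_\tau(C^\sigma)\le K_\gamma\Big(\Big(2\log\frac1{1-\tau}\Big)^\gamma+\|Z\|_2\Big)\,AVaR_\tau(C^\pi).$$

*Proof.* The means agree by part a) of the theorems. All the other functionals are positively homogeneous and monotone for $\le_{icx}$. It therefore suffices to estimate them at $ZX$, where $X=C^\pi$.

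Part a) follows from $\mathbb EZ^q=\Gamma(1+\gamma q)$. For b), use $Z\le\sum_{k\ge0}1_{\{Z>k\}}$, subadditivity and monotone convergence.

For c), let $z:=(2\log\frac1{1-\tau})^\gamma$. Then $\mathbb E(Z-z)^+\le\|Z\|_2\,\mathbb P(Z>z)^{1/2}=(1-\tau)\|Z\|_2$. Hence

$$AVaR_\tau(ZX)\le z\,AVaR_\tau(X)+\frac{\mathbb E(Z-z)^+\,\mathbb EX}{1-\tau}\le(z+\|Z\|_2)\,AVaR_\tau(X).\qquad\square$$

**Remark 4.3.** The policy $\sigma$ has the same expected total value as $\pi$ for every other running cost or reward, of either sign. The corollary therefore also applies to mean-risk problems and to problems with expectation constraints.

## 5. The Memory Required by a Disutility Function

Let $U:\mathbb R_+\to\mathbb R_+$ be convex with $U(0)=0$ and $U(t)>0$ for $t>0$. We measure the risk of a cost $X$ by the Orlicz norm

$$\|X\|_U:=\inf\{k>0:\mathbb EU(X/k)\le1\}.$$

For $U(t)=t^q$ this is the $L^q$-norm.

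**Definition 5.1.** The *memory number* $m(U)$ is the least $m$ for which there is a constant $K$ with the following property: in every finite absorbing model, and for every $\pi\in\Pi$, some $m$-state policy $\sigma$ satisfies $\|C^\sigma\|_U\le K\|C^\pi\|_U$. If there is no such $m$, we put $m(U):=\infty$.

After rescaling the costs, the property says that $\mathbb E^\pi U(C)\le1$ implies $\mathbb E^\sigma U(C/K)\le1$ for some $m$-state policy $\sigma$. By convexity it is enough to bound $\mathbb E^\sigma U(C/K)$ by any constant which does not depend on the model.

Recall that a clock counts as memory here. The lower bounds below use models with cycles, and they make no claim about policies which observe the time.

**Theorem 5.2.** *With all limits taken as $t\to\infty$, the following holds.*

a) *If $\limsup U(2t)/U(t)<\infty$, then $m(U)\le2$. If in addition $\liminf U(2t)/U(t)>2$, then $m(U)=2$.*

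b) *If $U(2t)/U(t)\to\infty$ and $\log U(2t)/\log U(t)\to1$, then $m(U)=\infty$.*

c) *Suppose that, for large $t$, $\log U$ lies between two positive multiples of a concave increasing function $\Lambda$ with $\liminf\Lambda(2t)/\Lambda(t)>1$. Then $m(U)=1$.*

d) *If $(\log U(t))/t\to\infty$, then $m(U)=\infty$.*

*Proof.* In the models below, all probability which is not mentioned leads to $\partial$.

a) *Upper bound.* There are constants $M,P$ with $U(zt)\le M(1+z)^P(1+U(t))$ for all $z,t\ge0$. If $\mathbb E^\pi U(C)\le1$, Theorem 3.5 gives a one-bit policy with $\mathbb E^\sigma U(C)\le2M\,\mathbb E(1+K_\gamma Z)^P<\infty$.

*Lower bound.* Choose $q>1$, $P$ and $t_*$ such that $2^q\le U(2t)/U(t)\le2^P$ for $t\ge t_*$. Let $K\ge1$ be a power of two. Choose a power of two $\delta\le1/(4K)$, and then an integer $N$, such that

$$2(4K)^q\delta^{q-1}+2(2K)^P(1-\delta)^N\le1. \tag{5.1}$$

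Put $t_i:=2^it_0$, where $t_0$ is so large that $4K\delta t_0\ge t_*$ and $U(t_1)\ge2$. Let $\varphi:=K\delta t_1/N$.

The model has levels $1,\dots,N+1$. From $x_0$, level $1$ is entered with probability $2/U(t_1)$. Level $N+1$ charges $Kt_{N+1}$ and absorbs.

Level $i\le N$ is a corridor with positions $1,\dots,n$, entered at position $1$. At each position one may move one step up or down, at cost $\varphi/n$.

- Moving up from position $n$ triggers a *payment* of $K\delta t_i$. The process is then absorbed with probability $\delta$, and otherwise returns to position $n$.
- Moving down from position $1$ *leaves* the level. Level $i+1$ is then entered with probability $U(t_i)/U(t_{i+1})$.

Let $\pi$ walk up, pay once and walk down in every level. It reaches level $i$ with probability $2(1-\delta)^{i-1}/U(t_i)$. If its last level is $i\le N$, its cost is at most $4K\delta t_i$, and $U(4K\delta t_i)\le(4K\delta)^qU(t_i)$. If its last level is $N+1$, its cost is at most $2Kt_{N+1}$. By (5.1), $\mathbb E^\pi U(C)\le1$ for every $n$.

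Suppose that a stationary policy $\sigma$ satisfies $\mathbb E^\sigma U(C/K)\le1$. By Jensen's inequality its expected cost is bounded independently of $n$, so it makes $O(n)$ moves in expectation. Let $e_i$ be the probability that it pays in level $i$ and later leaves this level. We claim that $e_i=O(1/n)$.

Assume $e_i>0$. In level $i$, let $F_j$ and $G_j$ be the expected numbers of moves $j\to j+1$ and $j+1\to j$, so that $F_j\ge G_j>0$. Let $\psi_j$ be the fraction of the expected number of visits to $j$ which occur after the first payment. By stationarity, the same fraction applies to the moves up and to the moves down from $j$. Counting the crossings of each edge after the first payment gives

$$e_i=\psi_{j+1}G_j-\psi_jF_j\le(\psi_{j+1}-\psi_j)\,G_j,\qquad1\le j<n .$$

Thus $\sum_je_i/G_j\le1$. By the Cauchy–Schwarz inequality, $\sum_jG_j\ge(n-1)^2e_i$. This proves the claim.

Let $a_i$ be the probability that $\sigma$ reaches level $i$, and $r_i$ the probability that it pays there. From $a_{i+1}U(t_{i+1})\ge(a_i-r_i)U(t_i)$ we get

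$$\sum_{i\le N}r_iU(t_i)+a_{N+1}U(t_{N+1})\ge a_1U(t_1)=2 .$$

Draw in advance the number $H_i$ of payments needed for absorption in level $i$. It is geometric with mean $1/\delta$, and it is independent of whether a first payment is made. If $\sigma$ pays in level $i$, then $C/K\ge\delta t_iH_i$, except on an event of probability $e_i$. Moreover $U(t_i)\le\mathbb EU(\delta t_iH_i)<\infty$. Hence $\mathbb E^\sigma U(C/K)\ge2-o(1)$ as $n\to\infty$, uniformly over the policies considered. This is a contradiction for large $n$. For such $n$, every stationary policy has $\mathbb E^\sigma U(C/K)>1$.

To make the model absorbing, let every move end in $\partial$ with an additional probability $\chi$. This can only lower the cost of $\pi$. The map $(\sigma,\chi)\mapsto\mathbb E^\sigma U(C/K)$ is a supremum of continuous finite horizon expectations, so it is lower semicontinuous. The stationary policies form a compact set. The strict inequality therefore persists for all of them when $\chi>0$ is small. Since $K$ was arbitrary, $m(U)>1$.

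b) Fix positive integers $m$ and $K$. Put

$$\delta:=\frac1{64mK},\qquad t_i:=2^it_0,\qquad\Delta_i:=\log\frac{U(t_{i+1})}{U(t_i)},\qquad\lambda_i:=e^{-\delta\Delta_i}.$$

Choose $t_0$ so large that $U(t_1)\ge1$ and $\lambda_i\le1/(2m)$ for all $i$.

From $x_0$, state $1$ is entered with probability $1/(2U(t_1))$. State $N+1$ charges $t_N$ and absorbs. In state $i\le N$ there are two actions.

- *Pay* costs $t_i/(8m)$ and stays in $i$ with probability $\lambda_i$.
- *Leave* is free and leads to $i+1$ with probability $\nu_i:=\frac12e^{-\Delta_i}\lambda_i^{-4m}\le\frac12$.

Let $\pi$ pay $4m$ times in each state and then leave. It reaches $i$ with probability $2^{-i}/U(t_i)$. If $i$ is its last state, its cost is at most $t_i$. Hence $\mathbb E^\pi U(C)\le1$.

Let $\sigma$ be an $m$-state policy. For each pair of state and memory state, fix an action and a next memory state (to be used if there is no absorption) which $\sigma$ selects with probability at least $1/(2m)$. Follow the path determined by these choices. In state $i$, it either leaves after fewer than $m$ payments, or it repeats a memory state and pays forever.

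Each payment along the path has probability at least $\lambda_i^2$, and leaving has probability at least $\lambda_i\nu_i$. If the path passes state $i$, the passage therefore has probability at least

$$\lambda_i^{2m}\nu_i\ge e^{-(1-m\delta)\Delta_i}.$$

So if the path arrives in state $i$, it does so with probability at least

$$a_i:=\frac1{2m\,U(t_i)}\Big(\frac{U(t_i)}{U(t_1)}\Big)^{m\delta}.$$

Suppose the path pays forever in state $i$. The first $16mK$ of these payments cost $Kt_{i+1}$. Hence

$$\mathbb E^\sigma U(C/K)\ge a_i\lambda_i^{32mK}U(t_{i+1})\ge\frac{e^{\Delta_i/2}}{2m}>1 .$$

Otherwise the path reaches $N+1$, and $\mathbb E^\sigma U(C/K)\ge a_{N+1}U(t_N/K)$. Up to a term which does not depend on $N$, the logarithm of this bound is

$$\log U(t_N/K)-(1-m\delta)\log U(t_{N+1}).$$

The quotient of the two logarithms tends to one, so this expression tends to infinity. For large $N$, every $m$-state policy therefore has $\mathbb E^\sigma U(C/K)>1$.

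c) Replacing $\Lambda(t)$ by $\Lambda(t+t_*)-\Lambda(t_*)$ for a large $t_*$, we may assume that $\Lambda$ is concave and increasing on $\mathbb R_+$, with $\Lambda(0)=0$ and finite right derivative $\Lambda'(0)$. Put $W:=e^\Lambda$ and

$$g(v):=\inf_{r\ge0}\big\{\Lambda'(r)v+\Lambda'(0)W(r)\big\},\qquad v\ge1 .$$

The function $g$ is positive, non-decreasing, concave and Lipschitz. Considering $r\le t$ and $r\ge t$ separately shows that $g(W(t))\ge W'(t)$.

Let $\Theta_c$ be the flow of $\dot v=g(v)$. The comparison principle gives $\Theta_c(1)\ge W(c)$ and shows that $\Theta_c$ is increasing. It also shows that $\Theta_c$ is concave, because a convex combination of solutions is a subsolution.

Define $V_0:=1$, $V_n(\partial):=1$ and

$$V_{n+1}(x):=\min_{a\in D(x)}\int\Theta_c(V_n(x'))\,\mathbb Q(dx'\times dc\,|x,a).$$

The $V_n$ increase to a fixed point $V$ of this recursion, with values in $[1,\infty]$.

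To bound $V$, let $\Xi(r,v):=W(r)v+\Lambda'(0)\int_0^rW^2$. By the definition of $g$, the map $t\mapsto\Xi(r+t,\Theta_{c-t}(v))$ is non-decreasing on $[0,c]$. Thus

$$\Xi(r,\Theta_c(v))\le\Xi(r+c,v).$$

Since $\Xi$ is affine and increasing in $v$, iterating this inequality along any policy $\pi$ gives $V_n(x_0)\le\mathbb E^\pi\Xi(C,1)$. The same bound holds for $V(x_0)$.

Let $\sigma$ be a stationary policy which attains the minima for $V$, and let $Y_n:=C_0+\dots+C_{n-1}$. If $V(x_0)<\infty$, Jensen's inequality shows that $\Theta_{Y_n}(V(X_n))$ is a supermartingale under $\sigma$. It dominates $W(Y_n)$. Therefore

$$\mathbb E^\sigma W(C)\le V(x_0)\le\mathbb E^\pi\big[(1+\Lambda'(0)C)\,W(C)^2\big]. \tag{5.2}$$

By the assumptions on $\Lambda$, there are constants $M,K$ such that for all $t\ge0$

$$U(t)\le M\,W(Kt),\qquad(1+\Lambda'(0)t)\,W(t)^2\le M\big(1+U(Kt)\big).$$

We apply (5.2) to the costs divided by $K$. This gives a stationary policy with $\mathbb E^\sigma U(C/K^2)\le2M^2$ whenever $\mathbb E^\pi U(C)\le1$.

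d) Fix $m$ and $K$. Choose $c_0>0$ with $U(c_0)\le\frac12$, then $c_1$ with $U(c_1/K)>2^m$, and then $n\ge m$ with $2^{-n}U(c_0+c_1)\le\frac12$.

The model has one state and two actions. *Pay* costs $c_0/n$ and stays with probability $\frac12$. *Leave* costs $c_1$ and absorbs. The policy $\pi$ which pays $n$ times and then leaves has $\mathbb E^\pi U(C)\le1$.

For an $m$-state policy $\sigma$ there are two cases.

If $\sigma$ never pays more than $m-1$ times, it leaves with probability at least $2^{-(m-1)}$. Then $\mathbb E^\sigma U(C/K)>1$.

Otherwise, some memory state is repeated along a sequence of payments which has positive probability. This cycle can be run arbitrarily often. Hence there is an $\alpha<\infty$ with

$$\mathbb P^\sigma(C\ge t)\ge e^{-\alpha(1+t)}\quad\text{for all }t\ge0, \tag{5.3}$$

and so $\mathbb E^\sigma U(C/K)=\infty$. □

The same models show how far Theorem 3.5 can be improved.

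**Corollary 5.3.** *Replace $K_\gamma Z$ in Theorem 3.5 by another non-negative independent multiplier whose law does not depend on the model.*

a) *If the multiplier has a finite moment of some order $q>1$, then part b) of the theorem fails for stationary policies.*

b) *If all exponential moments of the multiplier are finite, then the theorem fails for $m$-state policies, for every $m$. In particular, it fails for every $\gamma\in(0,1)$ and every constant.*

*Proof.* If a) were false, we would have $m(U)=1$ for $U(t)=t^q$. This contradicts Theorem 5.2 a).

For b), take the model from the proof of Theorem 5.2 d). The policy $\pi$ leaves with probability $2^{-n}<2^{-(m-1)}$. An $m$-state policy with the same occupation measure must therefore satisfy (5.3). But $C^\pi$ is bounded, so its product with the multiplier has finite exponential moments of every order. □

**Example 5.4.** Table 1 lists the memory numbers for a scale of disutilities of increasing growth. The first column is the classical risk neutral case. The other four follow from parts a) to d) of Theorem 5.2.

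| $U(t)$ for large $t$ | $t$ | $t^q$, $q>1$ | $e^{(\log t)^\delta}$, $\delta>1$ | $e^{t^\delta}$, $0<\delta\le1$ | $e^{t^\delta}$, $\delta>1$ |
|---|---|---|---|---|---|
| $m(U)$ | $1$ | $2$ | $\infty$ | $1$ | $\infty$ |

Table 1. Number of memory states needed for optimality up to a constant factor.

Suppose that for large $t$ the function $U$ is logarithmico-exponential in the sense of Hardy (1910). Then all the quotients in Theorem 5.2 have limits in $[0,\infty]$, and $\log U$ is eventually concave or eventually convex. If none of a), b) and d) applies, then c) applies with $\Lambda=\log U$ or with $\Lambda(t)=t$. For every such disutility, the memory number is thus $1$, $2$ or $\infty$.
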